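# Maintaining End Components While Learning an MDP With Temporal Logic Constraints: Tight Conditional Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation that a model-based learner for a temporal logic specification repeats whenever a state becomes known: finding the accepting end components of a product Markov decision process (MDP). We show that in the worst case this work cannot be shared between updates, unless exhaustive search for Boolean circuits can be accelerated exponentially. Consider MDPs of bounded branching whose $n$ states become known in an arbitrary order, safety automata with about $n^\alpha$ states, and answers that may lag by $n^\beta$ updates, where $0\le\beta<1$. Under this hardness hypothesis, the optimal exponent of the total running time is exactly $2+\alpha-\beta$, even for randomized algorithms. With no automaton and no lag, the quadratic bound also follows from the hitting set conjecture. This conditionally determines the complexity of incremental end component decomposition on sparse MDPs, whose static, decremental and offline versions all take near-linear time. We also classify all fixed formulas of linear temporal logic. The satisfaction probability certified by the known states can be approximated in linear total time if the formula is decided within a bounded number of steps. For every other formula, it conditionally requires essentially quadratic time.

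## I. Introduction

A controller for an unknown stochastic system can be obtained by alternately learning a model and solving it. When the objective is a formula of linear temporal logic (LTL), solving starts with a graph computation. One forms the product of the MDP with an automaton for the formula and finds its *accepting end components*, the regions where the controller can remain forever while satisfying the formula.

Fu and Topcu [1] proposed a probably approximately correct (PAC) algorithm of this kind. It marks a state as known once the state has been sampled often enough, and then solves the known part of the product anew. With $n$ states of bounded branching and an automaton with $|S|$ states, this takes up to $n$ passes over a product of size $O(n|S|)$. They report that the graph analysis dominated the running time of their motion planning experiment. Learning-based verification methods also look for end components in a growing model [2]. Since consecutive models differ in one state, one would hope to pay for roughly one pass in total.

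We prove that this is impossible under the hardness hypotheses of Section II-B. Recomputation from scratch has the optimal exponent in both $n$ and $|S|$, even if the only task is to notice the first accepting end component. If answers may lag by $\lambda$ updates, a factor of $\lambda$ can be saved, and essentially no more (Theorems 1 and 2). Avoiding end components does not help either. Approximating the certified satisfaction probability is quadratically hard for every fixed formula that is not decided in bounded time (Theorem 3). These are the same formulas that Yang, Littman and Carbin showed not to be PAC learnable without assumptions on the MDP [3].

Earlier work falls into two groups. The first gives algorithms. Chatterjee and Henzinger [4] maintain maximal end components, and winning sets of Büchi games, in amortized linear time per inserted or deleted controller edge. Chatterjee, Dvořák, Henzinger and Svozil [5] reduced the static and deletion-only end component problems to near-linear total time. For ordinary graphs, strongly connected components can be maintained under insertions in almost-linear total time [6]. To our knowledge, the best bound for insertions into sparse MDPs has remained quadratic, with no superlinear lower bound.

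The second group gives conditional lower bounds. For static MDP problems, they apply to objectives such as large disjunctions [7]. For insertion-only problems, rolling back updates gives bounds on the *worst-case* time per update [8]. Bounds on the *total* time are usually proved by encoding a hard instance as one sequence of updates, as in [9]. A sequence prepared in advance cannot give our quadratic bound, because Theorem 2 processes any such sequence in near-linear time.

Our reduction instead observes the running time of the algorithm. It rolls back the queries that the algorithm handles quickly and makes slow queries permanent. A good bound on the total time then forces the algorithm into a state where every satisfiable query is fast. We combine this with three known ideas: the encoding of monotone circuits in MDPs [10], path copying from persistent data structures [11], and mistake-bound counting [12].

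The lower bounds concern computation, not samples, and they hold in the worst case over the order in which states become known.

## II. Preliminaries

**Definition 1.** A *labeled MDP* $M=\langle Q,\Sigma,q_0,P,\mathcal{AP},L\rangle$ has states $Q$, actions $\Sigma$, an initial state $q_0$, transition probabilities $P$ and a labeling $L:Q\to2^{\mathcal{AP}}$. Every state has an enabled action. We write $n$ for an upper bound on $|Q|$, and $m$ for the number of transitions of positive probability. The MDP is *binary* if every state has at most two actions, each with either one successor or two equally likely successors.

### A. Specifications and end components

An LTL formula is represented by a deterministic Rabin automaton with states $S$, transition table $T$ and acceptance pairs $(J_i,K_i)$, $1\le i\le r$. The *product* moves from $(q,s)$ to $(q',T(s,L(q')))$ when $M$ moves from $q$ to $q'$. A *safety automaton* has an absorbing state $\mathsf{rej}$ and the single pair $(\{\mathsf{rej}\},S\setminus\{\mathsf{rej}\})$.

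**Definition 2.** An *end component* is a nonempty set of states, with a nonempty set of actions at each, such that these actions never leave the set and make it strongly connected. An end component of the product is *accepting* (an AEC) if, for some $i$, it avoids $Q\times J_i$ and meets $Q\times K_i$.

The definition in [1] fixes one action per state. This does not affect whether an AEC exists.

A formula is *finitary* [3] if there is a $t$ such that the first $t$ letters of any word determine whether the word satisfies it. A finite word is *good* if all its infinite extensions satisfy the formula.

### B. Hardness hypotheses

We use the word RAM and allow randomization with bounded error. Each hypothesis below is asserted for every constant $\gamma>0$. The size $|C|$ of a circuit includes its inputs.

- **(H1)** Given two lists $A,B$ of $N$ subsets of $\{1,\dots,d\}$, one cannot decide in time $N^{2-\gamma}\mathrm{poly}(d)$ whether some $b\in B$ intersects every $a\in A$.
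- **(H2)** Given a circuit $C$, one cannot decide in time $2^{(4-\gamma)k}\mathrm{poly}(|C|)$ whether $\forall b\in\{0,1\}^{3k}\ \exists y\in\{0,1\}^k:\ C(y,b)=1$.
- **(H3)** Satisfiability of circuits $C$ with $k$ inputs cannot be decided in time $2^{(1-\gamma)k}\mathrm{poly}(|C|)$, even with a precomputed table of size $2^{O(k)}\mathrm{poly}(|C|)$ that depends only on $k$ and $|C|$.

Hypothesis (H1) follows from the hitting set conjecture [13]. Hypothesis (H2) follows from the $\forall\exists$ form of the strong exponential time hypothesis [14], and (H3) follows from that hypothesis for algorithms with advice. The latter two conjectures assert hardness already for CNF formulas, whereas we need it only for general circuits. Each of our lower bounds needs just one of (H1)–(H3), as specified in its statement.

### C. Problem statement

States are named by integers up to $n$. To *reveal* a state is to give its label and transition probabilities. Its successors may still be unrevealed. The revealed states form the known set $H$, and an AEC is *known* if it lies in $H\times S$. In particular, we do not count the accepting sink that represents the unknown states in [1].

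**Problem 1.** We are given $n$, an automaton and a *delay* $\lambda\ge1$. States are revealed one at a time. For each $i$, report whether a known AEC exists after revelation $i$. The report is due before revelation $i+\lambda$ is received, or at the end of the input.

Thus $\lambda=1$ requires immediate answers.

**Problem 2.** Fix a formula $\varphi$, and let $q_0$ be revealed first. A run is *certified* if it stays in $H$ forever and satisfies $\varphi$, or if it leaves $H$ after producing a good word. Let $V(H)$ be the largest probability of a certified run over all policies. After each revelation, output a number within $1/4$ of $V(H)$.

In both problems, the cost is the expected total time, including preprocessing. On every fixed input, each answer must be correct with probability at least $2/3$.

## III. Main result

### A. Overview

We turn a fast algorithm for Problem 1 into a fast algorithm for exhaustive search.

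A *search instance* consists of a list $A$ of $N=2^h\ge2$ strings and a circuit $C(a,z,b)$, where $a\in A$, $z\in\{0,1\}^\kappa$, $b\in\{0,1\}^d$ and $d\ge1$. A *witness* for the *query* $b$ is a pair $(a,z)$ with $C(a,z,b)=1$.

In our MDP, chance selects $(a,z)$, and the controller tries to return to the start. A few revelations encode a query $b$, after which the controller can ensure its return exactly when $(a,z)$ is not a witness. Hence an AEC appears exactly when $b$ has no witness.

A query that has a witness can be left in the MDP permanently, at the cost of discarding one element of $A$. We do this whenever the algorithm is slow on such a query. Each permanent query uses up part of the algorithm's time budget, so there can be only a few of them.

*Example.* Let $A=\{00,01,10,11\}$ and $\kappa=0$, and let $C$ test whether $a=b$. Under the query $01$, the controller can return from three of the four elements. Chance eventually selects $01$, so there is no end component.

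### B. Encoding a search instance in a growing MDP

The automaton $\mathcal A_\kappa$ is a safety automaton with states $\{0,1\}^\kappa\cup\{\mathsf{rej}\}$ and initial state $0^\kappa$. In state $z$, it reads letters as follows.

- A bit letter $e\in\{0,1\}$ drops the first bit of $z$ and appends $e$.
- The letter $\mathsf{test}(i,e)$ leads to $\mathsf{rej}$ if $z_i=e$, and otherwise leaves $z$ unchanged.
- The blank letter leaves $z$ unchanged.

The letters are encoded by $O(\log(\kappa+2))$ atomic propositions. States of the MDP are blank unless we say otherwise.

**Links.** Some states must gain options over time, although a state is revealed only once. Such a state $U$ heads a chain whose last state is unrevealed. Initially the chain consists of $U$ alone. To *link* $U$ to $q$, reveal the last state of the chain with two deterministic actions. One leads to $q$, and the other leads to a fresh state that now ends the chain.

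**Cells.** A *channel* is one of the $2d$ literals $b_i,\neg b_i$, or an extra symbol $\bot$ that is false under every query. A *cell* $x$ has a down state $D(x)$ and, for every channel $\ell$, an up state $U(x,\ell)$ that heads a chain.

The *leaf cell* for $a\in A$ also contains a copy of $C(a,\cdot,\cdot)$. Write this circuit with $O(|C|)$ binary AND and OR gates over literals of $z$ and $b$. Constants can be written as $b_1\vee\neg b_1$ and $b_1\wedge\neg b_1$. Each gate becomes a state:

- An OR gate has one action, which moves to a random one of its inputs.
- An AND gate has two actions, one leading to each input.
- A literal $\ell$ of $b$ is the state $U(a,\ell)$.
- A literal "$z_i=e$" is a state labeled $\mathsf{test}(i,e)$, whose only action leads to $U(a,\bot)$.

The only action of $D(a)$ leads to the output gate.

An *inner cell* $x$ is created with one or two existing cells as children. Reveal $D(x)$ with one action, which moves to the down state of a random child. For every child $y$ and channel $\ell$, link $U(y,\ell)$ to $U(x,\ell)$.

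**Blocks.** We group revelations into three kinds of blocks.

1. The *initial block* creates the $N$ leaf cells and a complete binary tree of cells above them. This is the *live tree*.
2. The *query block* for $b$ reveals a fresh state $G$, followed by $\kappa$ layers of two states labeled $0$ and $1$. Each of these states has one action, which moves to a random state of the next layer. The last layer, or $G$ itself if $\kappa=0$, moves to the down state of the live root. Next, $U(\mathrm{root},\ell)$ is linked to $G$ for every channel $\ell$ that is false under $b$. Finally, $\lambda-1$ *padding* states are revealed. Each leads only to one fixed state that is never revealed.
3. The *retirement block* for a live leaf $a$ removes $a$ from the live tree. From the bottom up, it replaces each proper ancestor of $a$ by a new cell with the surviving children, using replacements in place of replaced children. An ancestor with no surviving child is not replaced. The old cells remain in the MDP, but no further link is added from them.

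**Definition 3.** A *history* consists of the initial block followed by zero or more rounds. A *round* is a query block for some $b$, followed by the retirement of a live leaf $a$ such that $C(a,z,b)=1$ for some $z$.

The resulting MDP is binary. For a suitable integer $\theta=O(h|C|)$, the initial block names at most $\theta N$ states, and each round names at most $\theta+\lambda$ more.

**Lemma 1.** *Append the query block for $b$ to a history that has a live leaf. A known AEC then exists if and only if $b$ has no witness $(a,z)$ with $a$ live.*

*Proof.* Call $X\subseteq H\times\{0,1\}^\kappa$ *closed* if each of its members has an action whose successors all lie in $X$. Every known AEC is closed. Conversely, a nonempty closed set contains an AEC: fix such an action at each member and take a bottom strongly connected component. Let $X^*$ be the union of all closed sets, which is itself closed.

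Suppose first that $b$ has no live witness. From $G$, chance sets the automaton to some $z$ and descends to the output gate of a live leaf $a$. That gate is false at $(z,b)$. At a false OR gate, both inputs are false. At a false AND gate, let the controller choose a false input. The run reaches a false literal without rejection, and so reaches $U(a,\ell)$ for a false channel $\ell$. The controller then follows links up the live tree and back to $G$. The product states visited under this policy form a nonempty closed set.

Now suppose that $b$ has a live witness. Say that $q$ is *lost at* $z$ if $q$ is unrevealed or $(q,T(z,L(q)))\notin X^*$. Say that $q$ is *lost* if it is lost at every $z$. Since $X^*$ is closed, we have the following rule.

> A revealed state $q$ is lost at $z$ if $z'=T(z,L(q))$ equals $\mathsf{rej}$, or if each action of $q$ has a successor that is lost at $z'$.

In particular, a whole chain is lost if all the states to which it is linked are lost. If all states are lost, then $X^*$ is empty, since a member would have a successor in $X^*$. It therefore suffices to show that all states are lost.

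Let $b^1,\dots,b^j$ be the queries of the history, and put $b^{j+1}=b$. Let $(a^i,z^i)$ be a witness for $b^i$, where $a^i$ is the leaf retired in round $i$ if $i\le j$, and is a live leaf if $i=j+1$. Let $\pi_i$ be the path from $a^i$ to the root of the tree that was live at query $i$. Let $O_i$ consist of all states of the cells on $\pi_i$, including their gates and chains, together with the state $G_i$, the layers and the padding of query $i$.

We prove by induction on $i$ that all of $O_i$ is lost in the final MDP. A cell changes parent only when its parent lies on a retired path. Also, no link is added from a cell of $\pi_i$ after query $i$. Hence, for $x$ on $\pi_i$, the state $U(x,\ell)$ is linked only to

- up states of former parents of $x$, which lie in $O_1\cup\dots\cup O_{i-1}$ and are lost;
- $U(x',\ell)$, if $x$ has a parent $x'$ on $\pi_i$;
- $G_i$, if $x$ is the root and $\ell$ is false under $b^i$.

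Take a channel $\ell$ that is true under $b^i$. Descending $\pi_i$ from the root, we find that every $U(x,\ell)$ is lost. Thus all true literals of $b^i$ in the leaf $a^i$ are lost. The true literals of $z^i$ are lost at $z^i$, because they cause rejection.

By the rule, every gate of this leaf that is true at $(z^i,b^i)$ is lost at $z^i$. This includes the output gate. So $D(a^i)$ is lost at $z^i$, and then so is each down state on $\pi_i$, from the bottom up. From any automaton state, the layers following $G_i$ produce $z^i$ with positive probability, and the controller has no choice in them. Hence $G_i$ is lost at every $z$.

The descent along $\pi_i$ now applies to the false channels too. So all up states on $\pi_i$ are lost, together with their chains. It follows, in order, that the literals and gates of $a^i$, the down states on $\pi_i$, and the layers are lost at every $z$. The padding is lost as well. This completes the induction.

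Every remaining revealed state belongs to a live cell. Transitions among these states run down the tree, through a circuit, and up the tree, so they contain no cycle. All other transitions from them lead to lost states. Applying the rule in reverse topological order shows that they too are lost. ∎

*Example (continued).* Retiring $01$ after the query $01$ creates two new inner cells. The old links remain, but the old start state is lost forever. A subsequent query $10$ creates no end component. A second query $01$ does create one, because its only witness is no longer live.

### C. Few queries can be slow

For the rest of this section, fix constants $\alpha\ge0$, $0\le\beta<1$ and $0<c\le1$, and assume the following.

> **(∗)** Problem 1 can be solved in total time $O(n^{2+\alpha-\beta-c})$ for binary MDPs, safety automata with at most $n^\alpha+1$ states, and delay $\lambda=\lceil n^\beta\rceil$.

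Truncate the algorithm at a constant multiple of its expected time bound, and take the majority of a constant number of copies. This gives an algorithm $\mathcal D$ that always uses at most $W=O(n^{2+\alpha-\beta-c})$ steps and errs on each answer with probability at most $1/10$.

Consider a search instance with $2^\kappa\le N^\alpha$. Set
$$
n=8\theta N,\qquad \Gamma=\frac{N^{1-c/2}}{\lambda},\qquad \tau=\left\lceil\frac{10W}{\Gamma}\right\rceil .
$$
We take $N$ large enough that $\lambda\le n/2$. Let $O^*$ hide factors polynomial in $|C|$, $\log N$ and, below, $\log(1/\delta)$. Then $\tau=O^*(N^{1+\alpha-c/2})$.

The time that $\mathcal D$ *spends on a block* runs from its receipt of the block's first revelation to its request for the revelation after the block. Because of the padding, by the end of a query block $\mathcal D$ has answered the question in Lemma 1.

**Definition 4.** A query is *slow* after a history if it has a live witness and, with probability greater than $1/10$, a fresh run of $\mathcal D$ on the history and the query block spends more than $\tau$ steps on that block. A history is *slow* if each of its queries is slow after the part that precedes it.

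Slowness depends only on the input sequence, not on the coins of a particular run.

**Lemma 2.** *A slow history has at most $\Gamma$ rounds. Together with any one further round, it names at most $n$ states.*

*Proof.* If a history has at most $\Gamma$ rounds, then with one more round it names at most
$$
\theta N+(\Gamma+1)(\theta+\lambda)\le4\theta N+\lambda\le n
$$
states. We prove the first claim by induction on the number $j$ of rounds. It is trivial for $j=0$.

Consider a slow history with $j\ge1$ rounds. By induction $j-1\le\Gamma$, so the history is a valid input for $\mathcal D$. Run $\mathcal D$ on this fixed input. Its behavior on a block does not depend on later blocks, so it spends more than $\tau/10$ expected steps on each query block. The blocks are disjoint, and therefore
$$
W>\frac{j\tau}{10}\ge\frac{jW}{\Gamma}.
$$
Hence $j<\Gamma$. ∎

### D. From total time to fast search

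**Algorithm 1: AskAndTeach**

Start with the history that consists of the initial block, and call Build.

- **Build.** Draw fresh random tapes for $\rho=O(d+\log(N/\delta))$ independent copies of $\mathcal D$. Run each copy on the current history.
- **Ask($b$).**
  1. Try all pairs $(a,z)$ with $a$ retired. If one is a witness, return *yes*.
  2. Feed the query block for $b$ to each copy, generating it on demand, and stop the copy after $\tau$ steps. A copy *votes* if it finishes the block and reports no AEC for the last revelation before the padding.
  3. Undo all changes made in step 2, including the positions on the random tapes.
  4. Return *yes* if more than half of the copies voted, and *unknown* otherwise.
- **Teach($b,a,z$).** This may be called only just after Ask($b$) returned *unknown*, and only with a witness $(a,z)$ for $b$. Append the round for $b$ and $a$ to the history, and call Build.

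**Lemma 3.** *Under (∗), with probability at least $1-\delta$, the following hold over any sequence of calls.*

1. *Ask returns yes only for queries that have a witness.*
2. *Teach is called at most $N^{1-c/2}$ times.*
3. *Each Ask takes time $O^*(N^{1+\alpha-c/2})$. Each Build or Teach takes time $O^*(N^{2+\alpha})$.*

*Proof.* Consider a call of Build on a slow history. By Lemma 2, a live leaf remains, and appending any query block gives a valid input. The tapes are drawn after the history is fixed, so the copies are independent runs on a fixed input.

Fix $b$. If it has no live witness, Lemma 1 shows that each copy votes with probability at most $1/10$. If it has a live witness and is not slow, each copy votes with probability at least $8/10$.

Apply Hoeffding's inequality and a union bound over all $2^d$ queries. With probability at least $1-\delta/(N+1)$, no query of the first kind gets a majority, and every query of the second kind does. Call such a build *sound*.

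Suppose the current build is sound. Then every answer *yes* is correct. If Teach is called, its witness is live, because Ask has tried the retired leaves. Its query got no majority, so that query is slow. The extended history is therefore slow as well.

By Lemma 2, there are at most $\Gamma$ calls of Teach as long as all builds are sound. A union bound over at most $N+1$ builds proves the first two claims.

Step 1 of Ask evaluates $C$ at most $\Gamma2^\kappa\le N^{1+\alpha-c/2}$ times. Steps 2 and 3 take time $O^*(\tau)$, using a log of memory writes. Build takes time $O^*(W+n+2^\kappa)=O^*(N^{2+\alpha})$. ∎

## IV. The cost of maintaining end components under temporal logic constraints

**Theorem 1.** *Fix $\alpha\ge0$ and $0\le\beta<1$. Assume (H2) or (H3). If $\alpha=0$, (H1) also suffices. Then, for every $c>0$, Problem 1 cannot be solved in expected total time*
$$
O\big(n^{2+\alpha-\beta-c}\big)
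$$
*on binary MDPs, with safety automata of at most $n^\alpha+1$ states and delay $\lceil n^\beta\rceil$. For $\alpha=0$, the same holds for detecting an end component of $M$ contained in $H$, with no automaton.*

*Proof.* Suppose that (∗) holds. We may assume $c\le1$. We abort Algorithm 1 if it ever exceeds the bounds of Lemma 3.

For a circuit with $k$ search variables, set $h=\lceil k/(1+\alpha)\rceil$, $\kappa=k-h$ and $A=\{0,1\}^h$. Then $2^\kappa\le N^\alpha$ and $N^{1+\alpha}=O(2^k)$. With $\gamma=c/(2+2\alpha)$, each Ask takes time $O^*(2^{(1-\gamma)k})$.

*Refuting (H2).* Take $\delta=1/3$, and ask all $2^{3k}$ queries in turn. After an answer *unknown*, search for a witness exhaustively. If there is none, the quantified formula is false and we stop. Otherwise, call Teach. If all queries pass, the formula is true.

The exhaustive searches and builds together cost $O^*(N^{3+\alpha})=O^*(2^{3k})$. The total time is thus $O^*(2^{(4-\gamma)k})$.

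*Refuting (H3).* Let $C$ be a universal circuit, so that $b$ describes the circuit to be tested. By Lemma 2, some slow history has no slow extension. No query is slow after that history. Fix a sound build for it. Then Ask returns *yes* exactly for the satisfiable circuits.

The required table consists of the history and the memories and tapes of the copies. It depends only on $k$ and the circuit size, and it has size $O^*(2^{O(k)})$.

*Refuting (H1) when $\alpha=0$.* By repeating sets, assume that both lists have length $R$, a power of four. Split the list $A$ into $\sqrt R$ parts of size $N=\sqrt R$. Run Algorithm 1 separately for each part, with $\kappa=0$, with $\delta=1/(3\sqrt R)$, and with $C(a,b)$ testing whether $a\cap b=\emptyset$.

For each $b\in B$, ask every part. If all answer *unknown*, scan the whole list $A$. Either $b$ intersects every member and we stop, or we find a witness and teach it to its part.

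The calls of Ask cost $O^*(R\cdot\sqrt R\cdot N^{1-c/2})=O^*(R^{2-c/4})$. There are at most $R^{1-c/4}$ calls of Teach, and each costs $O^*(R)$ including its scan. The initial builds cost $O^*(R^{3/2})$. The total is $O^*(R^{2-c/4})$.

Finally, when $\alpha=0$ all the reductions have $\kappa=0$, so every state is blank. A known AEC then exists exactly when $H$ contains an end component of $M$. ∎

The theorem also holds if every revealed state except the first must be a successor of an earlier one. Before revealing the $i$th state $q_i$, reveal an extra state $p_i$ with one action leading to $q_i$ and another to $p_{i+1}$. The extra states lie on no cycle, and they change only the constants in the proof.

The next theorem gives the matching upper bound. Here $\tilde O$ hides polylogarithmic factors.

**Theorem 2.** *For every MDP and every Rabin automaton with $r$ pairs, one can list, with delay $\lambda$, the product states that first join a known AEC at each revelation. The answers are always correct, and the expected total time is*
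$$
\tilde O\big(r\,m\,|S|\,\lceil n/\lambda\rceil\big).
$$

The proof is in the Appendix. In the setting of Theorem 1, this bound is $\tilde O(n^{2+\alpha-\beta})$. For a fixed automaton and a binary MDP, all answers of a learning run can therefore be computed afterwards in near-linear time. Giving them on time conditionally requires essentially quadratic time.

We now turn to individual formulas.

**Theorem 3.** *Fix an LTL formula $\varphi$.*

1. *If $\varphi$ is finitary, Problem 2 can be solved with $O(n+m)$ arithmetic and word operations in total.*
2. *If $\varphi$ is not finitary and any of (H1)–(H3) holds, Problem 2 cannot be solved in expected total time $O(n^{2-c})$ for any $c>0$, even on binary MDPs.*

*Proof.* 1) Suppose that $t\ge1$ letters determine $\varphi$. If the empty word is good, then $V(H)=1$. Otherwise, for each state $q$ and each word $w$ of length less than $t$ that is not good, define $V(q,w)$ by the first applicable rule:

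- It is $0$ if $q$ is unrevealed.
- It is $1$ if $wL(q)$ is good.
- It is $0$ if $wL(q)$ has length $t$.
- Otherwise it is $\max_\sigma\sum_{q'}P(q,\sigma,q')\,V(q',wL(q))$.

Then $V(H)$ is the value at $q_0$ and the empty word.

Maintain this recursion with every value rounded down to a multiple of $1/(4t)$. The total error is at most $1/4$. Revelations only increase the rounded values, so each changes at most $4t$ times. If we store the sum for each action, a change costs a constant number of operations per incoming transition. There are constantly many words $w$, which gives the bound.

2) Since $\varphi$ is not finitary, there are arbitrarily long words with both a satisfying and a violating extension. On a long enough such word, the automaton repeats a state. We thus obtain nonempty words $u,v$ such that $u$ and $uv$ lead to the same automaton state, and $u$ has extensions of both kinds. A nonempty $\omega$-regular language contains an ultimately periodic word, so choose such a word $x$ with $ux\models\varphi$. For every $i\ge0$, the word $uv^i$ is not good, and $uv^ix\models\varphi$.

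We reduce from detecting an end component in a binary MDP $M$ with at most $n$ states and delay one. Build a binary MDP $M'$ with initial state $p_1$ as follows.

- At the outset, reveal *lottery* states $l_1,\dots,l_{2n+2}$. Each $l_j$ moves to $p_1$ or to $l_{j+1}$ with equal probability, where $l_{2n+3}$ is the *goal*.
- When $M$ reveals its $i$th state $q_i$, reveal $p_i$ with one action leading to $q_i$ and another to $p_{i+1}$.
- Also reveal $q_i$ with modified actions. Each moves with equal probability to $l_1$ or to a new revealed state that performs the original action.

Suppose that the known part of $M$ has an end component. The controller can enter it from $p_1$ and stay there until it is sent to the lottery. Repeating this, it reaches the goal almost surely without leaving the known states.

Suppose instead that there is no such component. Every nonempty set of known states of $M$ then contains a state all of whose actions can leave that set. Removing such states one at a time orders the known states so that every action has a successor that is earlier or unrevealed.

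Consequently, after each visit to $p_1$ and under any policy, the run leaves the known states before entering the lottery with conditional probability at least $4^{-n}$. The expected number of lottery entries is at most $4^n$. The goal is therefore reached with probability at most $4^n2^{-2n-2}=1/4$, and almost every other run leaves the known states.

It remains to add labels. Replace every state other than the goal by a deterministic path that spells $v$ and ends with that state's actions. Replace the goal by a lasso that spells $x$, and put a path that spells $u$ before $p_1$. Reveal this initial path first, and reveal the lasso with the lottery. The resulting MDP is binary and has $O(n)$ states.

Inspect the value each time a revelation of $M$ has been fully translated. Runs that reach the goal are certified. Runs that leave the known states have produced some $uv^i$ and are not certified. So the value is $1$ if the known part of $M$ has an end component, and at most $1/4$ otherwise. An answer to Problem 2 distinguishes these cases, and Theorem 1 with $\alpha=\beta=0$ applies. ∎

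## V. Examples

### A. A surveillance specification

The motion planning task in [1] is
$$
\square\lozenge\big(R_1\wedge\lozenge(R_2\wedge\lozenge R_3)\big)\wedge\square\neg R_4 .
$$
It falls under part 2 of Theorem 3. One can take both $u$ and $v$ to be the single letter $\emptyset$, and $x=(\{R_1\}\{R_2\}\{R_3\})^\omega$. The simpler formulas $\lozenge R_1$ and $\square\neg R_4$ are hard as well. The requirement to reach $R_1$ within a fixed number of steps falls under part 1. The hard MDPs have bounded branching, but they are not gridworlds.

### B. Edge insertions and Büchi games

In the dynamic model of [4], the vertices and the edges leaving random or opposing vertices are fixed. Only controller edges are inserted.

**Corollary 1.** *Assume any of (H1)–(H3), and let $c>0$. On graphs with $n$ vertices and $O(n)$ edges, total time $O(n^{2-c})$ does not suffice to process insertions of controller edges together with $O(n)$ queries asking whether a vertex lies in an end component. The same holds for queries asking whether a vertex is winning in a Büchi game.*

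*Proof.* For each state of a binary MDP, reserve a controller vertex and two random vertices. Give each random vertex edges to two private controller vertices. Initially, every controller vertex has a single edge, to a common absorbing vertex.

To reveal $q$, insert an edge from its controller vertex to one random vertex per action. Then insert edges from the private vertices to the successors of that action. The first known end component must contain the state just revealed, so one query per revelation detects it.

For games, give the random vertices to the opponent, and make every vertex accepting except the absorbing one. A state is then winning exactly when it lies in a closed set of known states. Again, this first happens for the state just revealed, when the first end component appears. Theorem 1 applies in both cases. ∎

On sparse graphs, the amortized linear insertion bounds of [4] therefore have the optimal exponent under any of the three hypotheses.

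## VI. Conclusion and future work

Under hypotheses on exhaustive search, we determined the total cost of keeping accepting end components up to date in a growing MDP of bounded branching. Periodic recomputation has the optimal exponent in the number of states, the size of the automaton and the permitted delay. The quadratic lower bound extends to the certified satisfaction probability of every LTL formula that is not finitary.

Three questions remain open. First, a learner that chooses the order of exploration, or meets states in uniformly random order, may be able to do better. Second, our bounds are not tight for dense MDPs, where they leave a gap between $n^2$ and $nm$. Third, the reduction relies on interrupting an online algorithm, so it gives no lower bound for solving a single Büchi game.

## Appendix

*Proof of Theorem 2.* We use the following result [5, Theorem 11]: the maximal end components (MECs) of an MDP with $E$ transitions can be computed in expected time $\tilde O(E)$. We combine it with divide and conquer over time, as Tarjan did for strongly connected components [15].

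Consider an MDP with $E$ transitions whose actions have arrival times in $\{1,\dots,t\}$. The *entry time* of an action is the first time at which it belongs to an end component of the actions that have arrived. It is $t+1$ if this never happens.

We compute all entry times recursively. A call for the interval $[i,j]$ receives exactly the actions whose entry times lie in that interval, with the MECs of time $i-1$ contracted to single states. It keeps only the states that these actions mention. The first call is for $[1,t+1]$, and a call with $i=j$ is finished.

Otherwise, put $k=\lfloor(i+j)/2\rfloor$. Compute the MECs formed by those actions of the call that arrived by time $k$. We claim that they contain exactly the actions of the call with entry time at most $k$.

For one direction, take such an action and its MEC at time $k$. All actions of that MEC have entry time at most $k$. Those with entry time below $i$ become self-loops under the contraction. The others belong to the call, and they form an end component of the contracted MDP. Conversely, an end component of the contracted MDP expands to one at time $k$ when the contracted MECs are restored. The same correspondence shows that the computed MECs give exactly the further contractions needed for time $k$.

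Pass the actions inside the computed MECs to the call for $[i,k]$. Contract these MECs and pass the other actions to the call for $[k+1,j]$. Each action occurs once per level of the recursion, so the expected time is $\tilde O(E)$.

At any time, the MECs are the connected components obtained by joining the source and successors of every action that has entered. A union–find pass in order of entry time therefore finds, for every state, the first time at which it lies in a MEC that meets a given target set.

Now apply this procedure to the known product, once for each Rabin pair $(J_i,K_i)$. Remove the states in $Q\times J_i$ and all actions that can reach them or leave the known set. Let an action arrive when its source is revealed, and take $Q\times K_i$ as the target set. For each product state, keep the earliest time over all pairs. This gives all answers up to the present in expected time $\tilde O(rm|S|)$.

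Run the procedure after every $\lambda$ revelations and at the end of the input. Every answer meets its deadline, and there are $O(\lceil n/\lambda\rceil)$ runs. ∎
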